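\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\Do}{\operatorname{do}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Generic Instability of Semi-Markovian Models of Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the numerical stability of causal identification in semi-Markovian models when the parameters are typical. Schulman and Srivastava (2016) constructed an instance with $n$ observed variables and condition number $\Omega(\exp(n^{0.49}))$. Sankararaman, Louis and Goyal (2019) asked how common such instances are. They showed that ill-conditioning is rare in a class of linear models and left the semi-Markovian case open. We settle this case in the negative. We construct graphs on which the effect of one binary treatment on one binary outcome is identifiable, but where, for all except an exponentially small fraction of the parameters, every identification formula has condition number $2^{\Omega(n)}$. The order of the exponent is optimal. The same holds after a fixed amount of random smoothing of arbitrary parameters, and a bound of $2^{\Omega(\sqrt n)}$ holds with in-degree at most $13$. We also prove a statement about finite perturbations. For most models whose parameters are bounded away from $0$ and $1$, a second model on the same graph reproduces every observed probability up to a factor $1\pm 2^{-\Omega(n)}$, while its average treatment effect differs by a constant.
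\end{abstract}

\maketitle

\section{Introduction}

When a treatment cannot be assigned at random, its effect has to be inferred from observational data together with a hypothesis about the causal structure. Pearl's \emph{semi-Markovian models} \cite{Pearl} are the standard non-parametric language for such hypotheses. The hypothesis is a directed acyclic graph $G$ with a set $V$ of $n$ observed vertices and some hidden vertices. Hidden vertices have no parents and may have any number of children. A model $\cM$ on $G$ gives the hidden variables $u$ a product distribution $\pi$ on finite sets, and gives each $v\in V$ a conditional probability table $p_v$. For $C\subseteq V$ put
\begin{equation}\label{eq:Q}
Q[C]=\sum_{u}\pi(u)\prod_{v\in C}p_v(v\mid \text{parents of } v).
\end{equation}
This is a function of the observed values. The observed distribution is $P=Q[V]$. The effect $P(y\mid\Do(x))$ of a treatment $X$ on an outcome $Y$ is a marginal of $Q[V\setminus X]$.

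The effect is \emph{identifiable} if any two models on $G$ with the same positive observed distribution give it the same value. No assumption is made on the number of hidden states. There is an efficient algorithm that decides identifiability and returns a formula for the effect whenever one exists \cite{TP,SP,HV}.

Since $P$ is never known exactly, such a formula is of use only if it is \emph{stable}. Schulman and Srivastava \cite{SS} constructed instances on which the standard formula magnifies relative errors by $\Omega(\exp(n^{0.49}))$. Sankararaman, Louis and Goyal \cite{SLG} observed that these instances are delicate, and that a different choice of parameters alleviates the problem. They proposed \emph{generic robust identifiability} as the property to aim for: the graph is given, the parameters are random, and identification should be well-conditioned with high probability. They established this property for linear models on bow-free paths, and recorded the semi-Markovian case as an open problem.

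\begin{question}[Informal, \cite{SLG}]\label{q:informal}
If a causal effect is identifiable in a semi-Markovian graph, can it be identified stably for most values of the parameters?
\end{question}

\xhdr{Notation.} We write $\|\cdot\|$ for the largest absolute value of a function, and also for the corresponding operator norm. For a positive vector or number $P$, the relative distance to $P'$ is $\Rel(P,P')=\|(P'-P)/P\|$.

Formulas that agree on exact data can behave differently on perturbed data \cite{GKSS}, so we allow all of them. An \emph{identification map} for $P(y\mid \Do(x))$ is any function $\Phi$ on positive distributions that returns the correct effect whenever its argument comes from a model on $G$.

\begin{definition}[Relative $\ell_\infty$-condition number, \cite{SS,SLG}]
The condition number of $\Phi$ at $P$ is
\[
\kappa(\Phi,P)=\lim_{\gamma\to0^+}\ \sup_{0<\Rel(P,P')\le\gamma}\frac{\Rel(\Phi(P),\Phi(P'))}{\Rel(P,P')}.
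\]
\end{definition}

We use the following notion of a random instance.

\begin{model}[$\Delta$-random instance]\label{mod:random}
All variables, observed and hidden, are binary. The parameters are the numbers $\Pr[u=1]$ for hidden $u$, and the numbers $p_v(1\mid\cdot)$ for each observed $v$ and each setting of its parents. They are drawn independently, each from a distribution on $[0,1]$ with density at most $\Delta$.
\end{model}

The case $\Delta=1$ is the uniform measure on the parameter space. Larger $\Delta$ covers smoothed analysis \cite{ST}, where an adversary chooses the parameters and a little noise is then added to each.

\begin{question}[Formal]\label{q:formal}
Does every identifiable effect have an identification map whose condition number on a $\Delta$-random instance is polynomial in the size of the graph with high probability?
\end{question}

\subsection{Our Contributions}

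We show that the answer is no, already for a single treatment and a single outcome.

\begin{theorem}[Generic Instability]\label{thm:cond}
For every $\Delta\ge1$ there is $c>0$ such that the following holds for all large $n$. There are graphs $G_n$ and $G'_n$, each with $n$ observed and $O(n)$ hidden vertices, in which the effect of a vertex $X$ on a vertex $Y$ is identifiable, with these properties.
\begin{enumerate}
\item[(a)] With probability at least $1-2^{-cn}$, a $\Delta$-random instance on $G_n$ has $\kappa(\Phi,P)\ge 2^{cn}$ for all $x,y\in\{0,1\}$ and every identification map $\Phi$ for $P(y\mid\Do(x))$.
\item[(b)] Every vertex of $G'_n$ has at most $13$ parents, hidden ones included, and (a) holds for $G'_n$ with $c\sqrt n$ in place of $cn$.
\end{enumerate}
\end{theorem}

A condition number concerns infinitesimal perturbations. Our second theorem shows that errors of constant size occur as well, and that they come from a second causal model on the same graph.

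\begin{theorem}[Constant Error from Exponentially Accurate Data]\label{thm:gap}
Let $\cM$ be a $\Delta$-random instance on $G_n$ whose parameter distributions are supported in $[\sigma,1-\sigma]$, where $\sigma>0$. For every $\delta>0$ there is $t=t(\Delta,\sigma,\delta)>0$, independent of $n$, with the following property. With probability at least $1-\delta$, there is a model $\cM'$ on $G_n$ such that
\[
\Rel(P,P')\le 2^{-cn}\qquad\text{and}\qquad P'(y\mid\Do(x))=P(y\mid\Do(x))+t(2x-1)(2y-1).
\]
In particular, the two average treatment effects differ by $2t$. An estimator of this effect that has error less than $t$ with probability at least $2/3$ under both models needs $\Omega(4^{cn})$ samples.
\end{theorem}

Thus, for most parameters, knowing the probability of every observable event to $cn$ significant bits does not determine the effect to a fixed accuracy. For $G_n$, both theorems are optimal up to the value of $c$, because of the following simple bound. We prove it in Appendix~\ref{app:prior} for completeness.

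\begin{proposition}\label{prop:upper}
For every identifiable effect on $n$ observed variables, the Tian--Pearl formula $\Phi$ satisfies $|\log\Phi(P)-\log\Phi(P')|\le n4^n\|\log P-\log P'\|$ for all positive $P,P'$.
\end{proposition}

\begin{remark}
The model $\cM'$ uses hidden variables with many states, as the definition of identifiability allows. We make no claim about methods that assume a bound on the number of hidden states. The constants $c$ and $t$ are small and we have not optimized them. For bounded in-degree, we do not know whether $\sqrt n$ is the right exponent, or whether an analogue of Theorem~\ref{thm:gap} holds.
\end{remark}

\xhdr{Proof outline.} The graph has $k$ layers, which the identification formula removes one at a time. We go in the opposite direction. We change the mechanism of $Y$, and then use each further layer to hide about half of the remaining discrepancy between the two models. In layer $j$ we find a function $D_j$ that has mean zero under observation and mean one under intervention. A relative discrepancy $aD_j$ can then be traded, to first order, for the discrepancy
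\[
a\left(\widehat D_j-\tfrac12\right)D_{j+1},
\]
where $\widehat D_j$ is a proxy for $D_j$ computed from earlier variables. This nearly halves $a$ if $\widehat D_j$ has its values close to $[0,1]$.

Random tables give exact solutions of the equations that $D_j$ and $\widehat D_j$ must satisfy, but the range of these solutions is too large. We combine many of them through a multi-affine majority function, which shrinks the range and keeps the equations exact. It remains to correct the higher-order terms and to build a causal model with the resulting distribution.

\subsection{Related work}
Pearl's book \cite{Pearl} is the standard reference for the models considered here.

\xhdr{Identifiability.} The factors \eqref{eq:Q} and the rules for computing them are due to Tian and Pearl \cite{TP}. Completeness was proved in \cite{SP,HV}. Our graphs iterate the pattern of the napkin graph; see \cite{GLBN} for a recent study of that graph. Evans \cite{Evans} determined the equality constraints of discrete hidden variable models. Lemma~\ref{lem:response} below is a variant of his device of perturbing the law of the response functions of Balke and Pearl \cite{BP} by products of mean-zero factors. Recovering a function of a hidden variable by inverting the table of a proxy goes back at least to \cite{KP}.

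\xhdr{Stability.} The closest work is that of Schulman and Srivastava \cite{SS}, whose lower bound concerns specially chosen distributions. Gordon, Kumar, Schulman and Srivastava \cite{GKSS} characterize the condition number of an identification problem and bound it when the confounded components are small. The results of \cite{SLG}, and their extension to bow-free graphs \cite{SLG2}, are positive and concern linear models. We know of no earlier super-polynomial lower bound on the relative condition number of a semi-Markovian effect at random parameters.

\xhdr{Finite samples.} Robins and Ritov \cite{RR} showed that adjustment for high-dimensional covariates can be statistically hard. Bellot \cite{Bellot} bounds the sensitivity of effects to errors in total variation distance in terms of small conditional probabilities. Such errors can change the probability of a rare event by a large factor, which ours cannot. In relative distance, the adjustment formula has condition number at most $3$. Bhattacharyya et al.~\cite{BGKRV} learn interventional distributions efficiently when the in-degree, the confounded components and the treatment set all have bounded size. Our graphs have large confounded components.

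\section{Stacked Napkin Graphs --- Unstable Instances}\label{sec:unstable}

In this section we define the graphs and prove that an instance is unstable if its tables satisfy a deterministic condition, Model~\ref{mod:shrink}. Section~\ref{sec:random} shows that random instances satisfy this condition.

\subsection{The graphs}
A \emph{register} is a list of observed bits that have the same outside parents, with an edge from each bit to all later ones. By the chain rule, we may treat it as one variable whose table can be any stochastic matrix.

A \emph{block} consists of some registers and a \emph{hub}, and it has a list of \emph{input} bits. The hub is a directed path of observed bits, the last of which is a parent of every register of the block. In the \emph{wide} graph the hub is a single bit, and all inputs are parents of it. In the \emph{narrow} graph there is one hub bit for each input bit, and that input is a parent of it. The \emph{face} of a block consists of its registers and its last hub bit.

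Fix integers $k\ge2$ and $K\ge1$. The blocks, in topological order, are
\[
B_1,\dots,B_k,\ Z_k,\dots,Z_1,\ Z_0,
\]
and there are hidden bits $g_*,g_{-1},g_0,\dots,g_k$. In the following table, $i$ ranges over $1,\dots,K$.

\begin{center}
\begin{tabular}{llll}
\hline
block & registers & key & inputs\\
\hline
$Z_0$ & $Y$ (1 bit) & $g_0$ & face of $Z_1$\\
$Z_j$, $j\ge1$ & $z_{j,i}$ (3 bits) & $g_j$ & faces of $B_1,\dots,B_j$, and of $Z_{j+1}$ if $j<k$\\
$B_j$ & $w_{j,i}$ (3 bits), proxies & $g_{j-2}$ & faces of $B_1,\dots,B_{j-1}$, and $g_*,g_{-1},\dots,g_{j-1}$\\
\hline
\end{tabular}
\end{center}

The remaining vertices and edges are as follows.
\begin{enumerate}
\item The \emph{key} of a block is a parent of every bit of the block. There is one exception: the hub bits of $Z_0$ have $g_*$ as their parent instead of $g_0$.
\item The register $w_{j,i}$ is a parent of $z_{j,i}$.
\item For $0\le j\le k-2$, each register of $Z_j$ has a \emph{proxy} $o_{j,i}$, which is a $7$-bit register of $B_{j+2}$. Thus $B_1$ contains no proxy and $B_2$ contains only the proxy of $Y$.
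\item Each register of $Z_j$ has its own \emph{link} of $5$ hidden bits. They are parents of that register and of its proxy, if it has one. We write $\ell_j$ for all the links of $Z_j$.
\end{enumerate}
The treatment $X$ is the last hub bit of $Z_0$. It is the only observed parent of $Y$, so $P(y\mid\Do(x))=Q[\{Y\}]$.

The wide graph has $\Theta(kK)$ observed vertices and the narrow graph has $\Theta(k^2K)$. Both have $O(kK)$ hidden vertices. In the narrow graph, the largest in-degree is that of the last bit of a proxy, namely $6+5+1+1=13$.

\begin{lemma}\label{lem:id}
The effect of $X$ on $Y$ is identifiable in both graphs.
\end{lemma}

\begin{proof}
Two rules follow at once from \eqref{eq:Q}. If $A\subseteq C$ and no vertex of $A$ has a parent in $C\setminus A$, then $Q[A]=\sum_{C\setminus A}Q[C]$. If disjoint sets $A,A'$ have no common hidden parent, then $Q[A\cup A']=Q[A]\,Q[A']$.

Let $V_j=B_{\le j}\cup Z_{\le j}$, so that $Q[V_k]=P$. For $j\ge1$, the block $Z_j$ shares no hidden parent with the rest of $V_j$. Also, $B_j$ has no child in $V_{j-1}$. Therefore
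\[
Q[V_{j-1}]=\sum_{B_j}\frac{Q[V_j]}{Q[Z_j]},\qquad Q[Z_j]=\frac{Q[B_{\le j}\cup Z_j]}{Q[B_{\le j}]}.
\]
Both terms of the last ratio are marginals of $Q[V_j]$. Hence $P$ determines $Q[Z_0]$. Finally, $Y$ shares no hidden parent with the hub of $Z_0$, so $Q[\{Y\}]=Q[Z_0]/\sum_yQ[Z_0]$.
\end{proof}

\subsection{The assumptions on the tables}
Fix a model $\cM$ on either graph, with binary variables and all parameters in $(0,1)$. The \emph{context} $s$ of a register is the pair formed by the last hub bit and the key of its block. It takes four values.

For $j\ge1$, the \emph{cell} $(j,i)$ consists of $w_{j,i}$ and $z_{j,i}$, together with the link and proxy of $z_{j,i}$. Dropping the indices, its tables are
\[
p_w(w\mid s),\qquad p_z(z\mid s,w,\ell),\qquad p_o(o\mid s,\ell),\qquad \pi(\ell).
\]
The $K$ cells $(j,i)$ form \emph{layer} $j$. Layer $0$ has a single cell, with $Y$ in the role of $z$ and no $w$. Put $\bar p_z=\sum_\ell\pi(\ell)p_z$. We call a function $d(z,w)$ \emph{centered} if $\sum_z\bar p_z(z\mid s,w)\,d(z,w)=0$ for all $s,w$.

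A cell is \emph{regular} if it satisfies the following conditions. We omit (R1) in layer $0$, and we omit (R2) and (R3) when there is no proxy.
\begin{enumerate}
\item[(R1)] For every function $h(s,z)$ there is a unique centered $d$ with $\sum_wp_w(w\mid s)\,d(z,w)=h(s,z)$ for all $s,z$.
\item[(R2)] Fix $w$. Take the constant function $1$ and the functions $\ell\mapsto p_z(z\mid s,w,\ell)$, for all $s$ and all values of $z$ but the last. These $29$ functions ($5$ in layer $0$), restricted to as many initial values of $\ell$, form an invertible matrix. This is required for every $w$.
\item[(R3)] The $128\times128$ matrix $p_o$, with rows $(s,\ell)$ and columns $o$, is invertible.
\end{enumerate}

Suppose the cells are regular, and let $d$ be centered in a cell with a proxy. By (R2), there is a unique $\lambda(\ell,w)$, supported on the initial values of $\ell$, such that $\sum_\ell\pi\lambda=0$ and $\sum_\ell\pi\lambda\,p_z=d\,\bar p_z$ for all $z$ but the last. Summing over $z$ shows that the equation holds for the last $z$ too. By (R3), there is a unique $\widehat d(o,w)$ with $\sum_op_o(o\mid s',\ell)\,\widehat d(o,w)=\lambda(\ell,w)$ for all $s',\ell$. The map $d\mapsto\widehat d$ is linear, and for all $s,s',z,w$ we have
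\begin{equation}\label{eq:hatcell}
\sum_{\ell,o}\pi(\ell)\,p_z(z\mid s,w,\ell)\,p_o(o\mid s',\ell)\,\widehat d(o,w)=d(z,w)\,\bar p_z(z\mid s,w).
\end{equation}
The same identity holds for $d=\widehat d=1$.

For $j\ge1$, let $\cD_j$ be the span of the products $\prod_{i\in T}d_i(z_{j,i},w_{j,i})$, where $T\subseteq\{1,\dots,K\}$ is non-empty and each $d_i$ is centered. For $j\le k-2$, define $e\mapsto\widehat e$ on $\cD_j$ as the tensor product of the cell maps, each extended by $\widehat1=1$. This makes sense because $1$ is not centered. Let $\cD_0$ be spanned by
\[
D_0=\frac{(2x-1)(2y-1)}{\bar p_z(y\mid s)},\qquad s=(x,g_0).
\]
Since $\sum_y\bar p_zD_0=0$, the argument above also gives a function $\widehat D_0(o)$ satisfying \eqref{eq:hatcell}.

For a function $f$ of $z_j=(z_{j,i})_i$ and $w_j=(w_{j,i})_i$, let
\[
(S_jf)(s,z_j)=\sum_{w_j}f(z_j,w_j)\prod_ip_w(w_{j,i}\mid s).
\]
This operator has norm $1$. It has a linear right inverse $S_j^+$ with values in $\cD_j$: send the indicator of $(s^*,z^*)$ to $\prod_id_i$, where $d_i$ solves (R1) for the indicator of $(s^*,z_i^*)$.

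\begin{model}\label{mod:shrink}
The model takes a parameter $L\ge1$ and makes two assumptions.
\begin{enumerate}
\item \textbf{Regularity.} All parameters lie in $(0,1)$ and all cells are regular.
\item \textbf{Shrinking.} There are $D_j\in\cD_j$ with $S_jD_j=1$, for $1\le j\le k$, such that
\[
C_j^6\,N_0N_1\cdots N_{j-1}\le L\,(2/3)^j\qquad(0\le j\le k-1).
\]
Here $N_j=\|\widehat D_j-\frac12\|$. The number $C_j$ is the maximum of $1$ and the norms of $D_{j'}$, of $S_{j'}^+$ and of the map $e\mapsto\widehat e$ on $\cD_{j'}$, over all $j'\le j+1$ for which they are defined.
\end{enumerate}
\end{model}

Summing \eqref{eq:hatcell} over $z$ shows that $\widehat D_j$ has mean zero. Hence $N_j\ge\frac12$.

The rest of this section proves the following statement.

\begin{proposition}\label{prop:main}
Under Model~\ref{mod:shrink} there is $\rho>0$ such that, for every $0<t\le\rho/(12L)$, some model $\cM'$ on the same graph has
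\[
\Rel(P,P')\le18\,tL\,(2/3)^k,\qquad P'(y\mid\Do(x))=P(y\mid\Do(x))+t(2x-1)(2y-1).
\]
We have $\rho\le1/96$. For the wide graph with all parameters in $[\sigma,1-\sigma]$, the number $\rho$ can be chosen to depend only on $\sigma$ and $K$.
\end{proposition}

\subsection{A perturbation that shrinks}
From now on we condition on the bits $g=(g_*,g_{-1},\dots,g_k)$. The \emph{kernel} of a set of vertices is the product of their tables. Let $P_j^\ell$ be the kernel of $Z_j$ when $\ell_j=\ell$, and let $\bar P_j=\sum_\ell\pi(\ell)P_j^\ell$. Write the kernel of $B_{j+2}$ when $\ell_j=\ell$ as $H_{j+2}\,\beta_{j+2}^\ell(b)$. Here $H_{j+2}$ is the kernel of the hub, and $\beta_{j+2}^\ell$ is the kernel of the registers $b=(o_j,w_{j+2})$. We use the conventions that $\ell_{-1}$ is constant and $P_{-1}^\ell=\bar P_{-1}=1$. Put
\[
T_j(b)=\sum_\ell\pi(\ell)\,P_j^\ell\,\beta_{j+2}^\ell(b),\qquad \Gamma_{-1}=1,\qquad \Gamma_{j+1}=\Gamma_j\,H_{j+2}\,T_j(b).
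\]
The links are independent and no hub depends on them. Therefore
\begin{equation}\label{eq:base}
P(\cdot\mid g)=\Gamma_{k-1}\,\bar P_{k-1}\,\bar P_k.
\end{equation}
Multiplying \eqref{eq:hatcell} over the cells of layer $j$ gives
\begin{equation}\label{eq:hat}
\sum_bT_j(b)=\bar P_j,\qquad \sum_bT_j(b)\,\widehat e=e\,\bar P_j\quad\text{for } e\in\cD_j.
\end{equation}

We call a function \emph{null} for a block if its sum over the registers of that block vanishes identically. For example, $e\bar P_j$ is null for $Z_j$ when $e\in\cD_j$.

In the next lemma, $A_j$ is the change that we will make to the kernel of $Z_j$. The function $E_j$ is the discrepancy that remains once $B_{j+1}$ has been added.

\begin{lemma}\label{lem:shrink}
Assume Model~\ref{mod:shrink} and let $0<t\le1/(288L)$. For $0\le j\le k-1$ there are functions $A_j,E_j$, null for $Z_j$, with the following properties.
\begin{enumerate}
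\item $A_0=tD_0\bar P_0$. Each $A_j$ depends only on $Z_j$, its inputs and $g_j$ (and $g_*$ if $j=0$). The function $E_j$ may also depend on the registers of $B_{j+1}$.
\item $\|A_j\|\le tL$, and $|E_j|\le12\,tL\,(2/3)^j\,\bar P_j$ pointwise.
\item With $E_{-1}=0$, for $-1\le j\le k-2$ we have
\begin{equation}\label{eq:consistent}
(\bar P_j+E_j)(\bar P_{j+1}+A_{j+1})=\sum_bT_j(b)\,\bigl(\bar P_{j+1}+E_{j+1}(b)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For each value of $(o_{<j},w_{<j})$ we construct a number $a_j$ and a function $e_j\in\cD_j$. Start with $a_0=t$ and $e_0=tD_0$. Let $\epsilon_j=tN_0\cdots N_{j-1}$. Then $\epsilon_j\le2\epsilon_{j+1}$ and $\sum_jC_j^6\epsilon_j\le3tL\le1/96$. Writing $r_j=e_j-a_jD_j$, we will maintain
\begin{equation}\label{eq:induct}
|a_j|\le\epsilon_j\Bigl(1+96\sum_{j'<j}C_{j'}^6\epsilon_{j'}\Bigr)\le2\epsilon_j,\qquad \|r_j\|\le48\,C_j^5\epsilon_j^2\le\epsilon_j.
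\end{equation}
These bounds hold for $j=0$. They imply $\|e_j\|\le3C_j\epsilon_j$ and $C_j^2|a_j|\le1/48$.

\xhdr{Correcting $D_{j+1}$.} Given $a_j$, we find $\widetilde D\in\cD_{j+1}$ such that
\[
F_{j+1}:=\frac{\widetilde D}{1-a_jD_{j+1}/2}\qquad\text{satisfies}\qquad S_{j+1}F_{j+1}=1.
\]
Write $(1-a_jD_{j+1}/2)^{-1}=1+\xi$, so that $\|\xi\|\le C_j|a_j|$. For $\widetilde D=D_{j+1}+S_{j+1}^+h$, the requirement is
\[
h=-S_{j+1}\bigl[\xi\,(D_{j+1}+S_{j+1}^+h)\bigr].
\]
The right side is a contraction in $h$ with constant $C_j^2|a_j|\le\frac12$. So there is a solution with $\|h\|\le2C_j^2|a_j|$. It gives $\|\widetilde D-D_{j+1}\|\le4C_j^3\epsilon_j\le C_j$ and $\|F_{j+1}\|\le4C_j$.

\xhdr{The recurrence.} Set $E_j=e_jF_{j+1}\bar P_j$. If $j\le k-2$, set also
\[
A_{j+1}=-\tfrac12a_jD_{j+1}\bar P_{j+1},\qquad e_{j+1}=\widehat e_j\widetilde D-\tfrac12a_jD_{j+1},\qquad a_{j+1}=\widehat e_j-\tfrac12a_j.
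\]
Then
\[
a_{j+1}=a_j\bigl(\widehat D_j-\tfrac12\bigr)+\widehat r_j,\qquad r_{j+1}=\widehat e_j\,(\widetilde D-D_{j+1}).
\]
It follows that
\begin{align*}
|a_{j+1}|&\le N_j|a_j|+48C_j^6\epsilon_j^2\le N_j|a_j|+96C_j^6\epsilon_j\epsilon_{j+1},\\
\|r_{j+1}\|&\le3C_j^2\epsilon_j\cdot4C_j^3\epsilon_j\le48C_{j+1}^5\epsilon_{j+1}^2.
\end{align*}
This proves \eqref{eq:induct} for $j+1$.

\xhdr{The three properties.} The functions $A_j$ and $E_j$ are null because $D_j,e_j\in\cD_j$ and $F_{j+1}$ does not involve $Z_j$. Property (1) holds because $o_{<j}$ lies in $B_{\le j+1}$. Property (2) follows from $\|A_0\|\le C_0t$, $\|A_{j+1}\|\le C_j\epsilon_j$ and $|E_j|\le12C_j^2\epsilon_j\bar P_j$.

For (3), sum the right side of \eqref{eq:consistent} over $w_{j+2}$ first. Since $S_{j+2}F_{j+2}=1$, this replaces $F_{j+2}$ by $1$. The right side is therefore $\bar P_{j+1}\sum_bT_j(b)(1+e_{j+1})$. For $j=-1$ this equals $\bar P_0+A_0$, as required. For $j\ge0$, by \eqref{eq:hat}, it equals
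\[
\bar P_j\bar P_{j+1}\Bigl(1+e_j\widetilde D-\tfrac12a_jD_{j+1}\Bigr)=\bar P_j\,(1+e_jF_{j+1})\cdot\bar P_{j+1}\Bigl(1-\tfrac12a_jD_{j+1}\Bigr),
\]
which is the left side.
\end{proof}

\subsection{Changing the kernel of a block}
The registers of a block see most of its inputs only through one hub bit. We show that, with shared randomness, this is enough to add any small null function to its kernel exactly.

\begin{lemma}\label{lem:response}
Let $I_1,\dots,I_q$ and $v_1,\dots,v_q$ range over finite sets, each $v_i$ taking at least two values. Let $\zeta_1,\dots,\zeta_q$ be independent uniformly random functions. Let $\zeta(I)$ be the sequence given by $v_i=\zeta_i(v_{i-1},I_i)$, where $v_0$ is constant. If $\sum_{v_q}E(v,I)=0$ identically, then there is a function $f(\zeta)$ with
\[
\Ex\bigl[f(\zeta)\,\one\{\zeta(I)=v\}\bigr]=E(v,I)\quad\text{for all }v,I.
\]
Moreover $\|f\|\le\Xi_0\|E\|$, where $\Xi_0$ depends only on the sizes of the sets.
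\end{lemma}

\begin{proof}
By linearity, it suffices to treat $E=\one\{I=I^*,\,v_{<q}=v^*_{<q}\}\,\chi_q(v_q)$, where $\chi_q$ has sum zero. For $i<q$, choose $\chi_i$ with sum zero and $\chi_i(v_i^*)=1$. Let $n_i$ be the number of values of $v_i$, and put $f_i=n_i\,\chi_i(\zeta_i(v_{i-1}^*,I_i^*))$. The values of $\zeta_i$ at different arguments are independent and uniform. Hence
\[
\Ex\bigl[f_i\,\one\{\zeta_i(v_{i-1},I_i)=v_i\}\bigr]=\chi_i(v_i)\,\one\{(v_{i-1},I_i)=(v_{i-1}^*,I_i^*)\}.
\]
The product of the right sides is $E$, so we can take $f=\prod_if_i$.
\end{proof}

In $\cM'$, each of $g_*,g_{-1},\dots,g_k$ stores its original bit, with its original distribution, and some independent extra data. The original tables use only the original bits, on which we continue to condition. The extra data of $g_j$ include a variable with the distribution of the links $\ell_j$. We again call it $\ell_j$. The blocks $Z_j$ and $B_{j+2}$ use it in place of the actual links, which they ignore. This does not change $P$, but it makes $\ell_j$ available to the hubs of $B_{j+1},B_{j+2},\dots$

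\begin{lemma}\label{lem:block}
There is $\Xi\ge1$ such that $\beta_j^\ell\ge1/\Xi$ for all $j,\ell$, and the following hold.
\begin{enumerate}
\item[(a)] Let $A$ be null for a block, with $\|A\|\le1/\Xi$, and let it depend only on the block, its inputs and the original bit of its key. For $Z_0$, take instead $A=tD_0\bar P_0$ with $0<t\le1/\Xi$. Then the block can be implemented so that, for each value of the links, its kernel is the original one plus $A$. The implementation uses fresh data stored in the key (in $g_*$ and $g_0$ for $Z_0$), and the kernel is averaged over these data.
\item[(b)] Let $Z_j$ be implemented in this way, and let $\omega_j$ consist of $\ell_j$ and the fresh data of $Z_j$. Write
\[
[f]_j=\Ex_{\omega_j}\bigl[f\cdot(\text{kernel of $Z_j$ given }\omega_j)\bigr].
\]
Let $E$ be a null function of $Z_j$, the face of $Z_{j+1}$ and some further arguments. Then there is a function $f_E$, depending only on $\omega_j$ and the further arguments, with $[f_E]_j=E$ and $\|f_E\|\le\Xi\|E\|$.
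\end{enumerate}
In (a), the inputs of $B_j$ are understood to include $\omega_0,\dots,\omega_{j-1}$. For the wide graph with parameters in $[\sigma,1-\sigma]$, the number $\Xi$ depends only on $\sigma$ and $K$.
\end{lemma}

\begin{proof}
Let $2\tau$ be a positive lower bound on all table entries of hub bits and registers. Give each hub bit and each register an independent coin with heads probability $\tau$. On heads it outputs a uniform value. On tails it uses the table $(p-\tau\cdot\text{uniform})/(1-\tau)$, where $p$ is its original table. This leaves the kernel unchanged.

In $Z_j$, the uniform values are read from stored uniformly random functions. The arguments for a hub bit are the previous hub bit and its parents in $Z_{j+1}$. The argument for a register is the last hub bit. When all coins of a block are heads, one more fair coin declares the block to be either \emph{idle} or \emph{sending}. The block $Z_0$ has no such coin and is idle whenever all its coins are heads. Its hub and $Y$ therefore need no common data.

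For (b), regard the registers as one variable at the end of the hub. An idle block behaves as in Lemma~\ref{lem:response}. For each value of the further arguments, take $f$ from that lemma. Let $f_E$ be $f$ times the indicator that the block is idle, divided by the probability of that event.

For (a) with the block $Z_0$, add $t(2x-1)(2y-1)/(1-\tau)$ to the tails table of $Y$. The result is a valid table if $t\le\tau$.

For any other block, let $p_*$ be the probability that it is sending. A sending block does the following. Its variables after the first hub bit $v_1$ follow a new family $\zeta$ of stored uniformly random functions. The arguments of each function are the previous hub bit and, for a hub bit, its own inputs. For each value of the inputs of $v_1$ and the original key bit, apply Lemma~\ref{lem:response} to these later variables and the function $(2v_1-1)A/p_*$, treating $v_1$ as an input. Let $v_1$ take its value with probability $\frac12+(2v_1-1)f(\zeta)$. This is valid if $\Xi_0\|A\|/p_*\le\frac12$. The kernel of a sending block is then the uniform kernel plus $A/p_*$. So the overall kernel changes by exactly $A$.

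The stored data take finitely many values, and their distribution does not depend on $A$. Hence a single $\Xi$ suffices. In the wide graph all inputs are inputs of $v_1$, so Lemma~\ref{lem:response} is applied only to sets whose sizes depend on $K$. Also, a block has at most $2K+1$ coins besides the fair one, and we may take $2\tau=\sigma^7$. This proves the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
Let $\rho=1/(96\,\Xi^3)$ and $t\le\rho/(12L)$. Take $A_j,E_j$ from Lemma~\ref{lem:shrink}. They all have norm at most $\rho$. For $j\le k-1$, implement $Z_j$ by Lemma~\ref{lem:block} with $A=A_j$, and leave $Z_k$ unchanged. This changes the effect of $X$ on $Y$ by $t(2x-1)(2y-1)$. For any function $\phi$ of the links we have
\begin{equation}\label{eq:link}
[\phi(\ell_j)]_j=\sum_\ell\pi(\ell)\,\phi(\ell)\,(P_j^\ell+A_j).
\end{equation}

It remains to choose the kernels of $B_1,\dots,B_k$. The kernel of $B_{j+1}$, averaged over its own fresh data, will depend on $\omega_0,\dots,\omega_j$. Once $B_{\le j+1}$ is defined, let
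\[
\langle f\rangle_j=\Ex_{\omega_0,\dots,\omega_j}\bigl[f\cdot(\text{kernel of $B_{\le j+1}\cup Z_{\le j}$ given }\omega_0,\dots,\omega_j)\bigr].
\]
We also construct a weight $J_j$. It is a function of the inputs of $B_{j+1}$ and the face of $B_{j+1}$. We maintain
\begin{equation}\label{eq:invariant}
\langle1\rangle_j=\Gamma_j(\bar P_j+E_j),\qquad \langle J_jf\rangle_j=\Gamma_j\,[f]_j\ \text{ for all } f(\omega_j),\qquad \|J_j-1\|\le\frac1{4\Xi}.
\end{equation}
For $j=-1$ nothing has been built, and \eqref{eq:invariant} holds with $J_{-1}=1$.

Assume \eqref{eq:invariant} for some $j\le k-2$. Write $\beta^\ell=\beta_{j+2}^\ell$ and $\bar\beta=\sum_\ell\pi(\ell)\beta^\ell$. Lemma~\ref{lem:block}(b) gives functions $f(\omega_j)$ and $f'_b(\omega_{j+1})$ with
\[
[f]_j=E_j,\qquad [f'_b]_{j+1}=E_{j+1}(b)-A_{j+1}.
\]
For $j=-1$ we take $f=0$. These functions do not depend on the values of any $Z$ block, and their norms are at most $\eta:=2\Xi\rho=1/(48\,\Xi^2)$. Define
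\begin{align*}
\mu(b)&=\bar\beta(b)+J_j\bigl(\beta^{\ell_j}(b)-\bar\beta(b)\bigr)-J_j\,f\,\bar\beta(b),\\
\nu&=1-\sum_b\mu(b)\,(1+f'_b),\\
m(b)&=\mu(b)\,(1+f'_b)+\nu\,\bar\beta(b).
\end{align*}
Then $\sum_bm(b)=1$, and $m$ depends only on the inputs and the face of $B_{j+2}$. We give $B_{j+2}$ the kernel $H_{j+2}\,m(b)$, and we set $J_{j+1}=\mu(b)/m(b)$.

\xhdr{The kernel can be implemented.} We have $|\mu-\beta^{\ell_j}|\le1/(4\Xi)+2\eta$, so $\mu>0$. Also $\sum_b\mu(b)=1-J_jf$ is within $2\eta$ of $1$. Hence $|\nu|\le4\eta$ and $|m-\mu|\le6\eta$. It follows that
\[
|m-\beta^{\ell_j}|\le\frac1{4\Xi}+8\eta\le\frac1{2\Xi}.
\]
So Lemma~\ref{lem:block}(a) applies to the null function $H_{j+2}(m-\beta^{\ell_j})$. Moreover $m\ge1/(2\Xi)$, and thus $\|J_{j+1}-1\|\le12\,\Xi\eta=1/(4\Xi)$.

\xhdr{The identities are preserved.} By \eqref{eq:link} and \eqref{eq:invariant},
\[
\langle\mu(b)\rangle_j=\Gamma_j\Bigl(\bar\beta(b)(\bar P_j+E_j)+\bigl(T_j(b)-\bar\beta(b)\bar P_j\bigr)-\bar\beta(b)E_j\Bigr)=\Gamma_jT_j(b).
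\]
The variable $\omega_{j+1}$ is independent of $\omega_0,\dots,\omega_j$, and it is not used by $B_{\le j+1}\cup Z_{\le j}$. So when we multiply by the kernel of $B_{\le j+1}\cup Z_{\le j+1}$ and take expectations, the expectations factor. The term $\mu(b)(1+f'_b)$ gives
\[
\langle\mu(b)\rangle_j\,[1+f'_b]_{j+1}=\Gamma_jT_j(b)\bigl(\bar P_{j+1}+E_{j+1}(b)\bigr).
\]
The constant $1$ gives $\Gamma_j(\bar P_j+E_j)(\bar P_{j+1}+A_{j+1})$. By \eqref{eq:consistent}, the term $\nu$ therefore gives zero. Multiplying by $H_{j+2}$, we obtain $\langle1\rangle_{j+1}=\Gamma_{j+1}(\bar P_{j+1}+E_{j+1})$. Since $J_{j+1}m=\mu$, every function $f''(\omega_{j+1})$ also satisfies
\[
\langle J_{j+1}f''\rangle_{j+1}=H_{j+2}\,\langle\mu(b)\rangle_j\,[f'']_{j+1}=\Gamma_{j+1}[f'']_{j+1}.
\]
This completes the induction.

Taking $j=k-1$ and adding the block $Z_k$, we get
\[
P'(\cdot\mid g)=\Gamma_{k-1}\,(\bar P_{k-1}+E_{k-1})\,\bar P_k.
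\]
By \eqref{eq:base} and Lemma~\ref{lem:shrink}(2), its relative distance from $P(\cdot\mid g)$ is at most $12\,tL(2/3)^{k-1}=18\,tL(2/3)^k$. The bits $g$ have the same distribution in both models, so averaging over them gives the same bound on $\Rel(P,P')$. \qed

\section{Why do random instances satisfy the assumptions?}\label{sec:random}

We now show that a random instance satisfies Model~\ref{mod:shrink} with a value of $L$ that does not grow with $k$.

\begin{theorem}\label{thm:random}
For every $\Delta\ge1$ there are $K$, $\theta>0$ and $R$ such that, for all $k\ge2$ and $L\ge1$, a $\Delta$-random instance on the wide or the narrow graph satisfies Model~\ref{mod:shrink} with probability at least $1-RL^{-\theta}$.
\end{theorem}

The proof uses two lemmas. In a regular cell, let $d^*$ denote the solution of (R1) for $h=1$.

\begin{lemma}\label{lem:cell}
Each cell is regular almost surely. Let $M$ be the maximum of $1$ and the norms of the map $h\mapsto d$ in (R1), of the map $d\mapsto\widehat d$, and of $\widehat{d^*}$, whichever are defined. In layer $0$, let $M=\max(\|D_0\|,\|\widehat D_0\|)$. Then $\Ex M^\alpha\le R_0$, where $\alpha>0$ is an absolute constant and $R_0$ depends only on $\Delta$.
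\end{lemma}

\begin{proof}
Each of (R1)--(R3) asks that certain determinants be non-zero. For (R1) the system has $32+32$ equations in $64$ unknowns. The determinants are polynomials in the parameters of the cell. Every stochastic matrix is the table of a register for some parameters. So it suffices to give, for each determinant separately, tables at which it does not vanish.

For (R1), number the contexts $0,\dots,3$ and the values of $z$ and $w$ as $1,\dots,8$. Let $p_z(\cdot\mid s,w,\ell)$ be the point mass at $z\equiv w+s\pmod 8$, and let $p_w(w\mid s)$ be proportional to $w^s$. Suppose $d$ is centered and $h=0$. For each $z$, centering forces $d(z,\cdot)$ to vanish at four values of $w$. The other four values solve a non-singular homogeneous Vandermonde system. Hence $d=0$.

For (R2), assign one initial value of $\ell$ to each pair $(s,z)$ with $z$ not last. At that value, let $p_z$ output $z$ in context $s$, and the last value in all other contexts. At the remaining initial value of $\ell$, let it always output the last value. The resulting matrix is triangular with unit diagonal. For (R3), take the identity matrix.

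By Cramer's rule, all the entries that define $M$ are rational functions of the parameters of the cell. Hence $M\le O(1)/|\Theta|$ on the unit cube, for a fixed non-zero polynomial $\Theta$ in a fixed number of variables. Their joint density is at most $\Delta^{O(1)}$. Lemma~\ref{lem:poly} now gives the moment bound for any $\alpha<1/\deg\Theta$.
\end{proof}

The next lemma builds a function with a small range out of cells with a large one.

\begin{lemma}\label{lem:majority}
Let $1\le j\le k-2$. Suppose layer $j$ has $K'\ge20M_*^2$ regular cells with $M\le M_*$. Then there is $D_j\in\cD_j$ with $S_jD_j=1$, $\|D_j\|\le1.1$ and $\|\widehat D_j-\frac12\|\le0.6$.
\end{lemma}

\begin{proof}
For $\mathbf{x}\in[-M_*,M_*]^{K'}$, take independent signs with means $x_i/M_*$. Let $\psi(\mathbf{x})$ be the probability that their sum is at least $K'/(2M_*)$. This is a multi-affine polynomial with values in $[0,1]$. By Lemma~\ref{lem:hoeffding}, both $\psi(\mathbf 0)$ and $1-\psi(\mathbf 1)$ are at most $\exp(-K'/(8M_*^2))\le e^{-2.5}<1/12$. So
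\[
\varphi=\frac{\psi-\psi(\mathbf 0)}{\psi(\mathbf 1)-\psi(\mathbf 0)}
\]
is multi-affine, satisfies $\varphi(\mathbf 0)=0$ and $\varphi(\mathbf 1)=1$, and has values in $[-0.1,1.1]$ on the cube.

Let $D_j=\varphi(d^*_1,\dots,d^*_{K'})$, using the given cells. Since $\varphi$ has no constant term, $D_j\in\cD_j$. Since $\varphi$ is multi-affine, $S_jD_j=\varphi(\mathbf 1)=1$ and $\widehat D_j=\varphi(\widehat{d^*_1},\dots,\widehat{d^*_{K'}})$. All the arguments lie in $[-M_*,M_*]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\theta=\alpha/12$ and $M_*=(2R_0)^{1/\alpha}$, and take $K\ge80M_*^2$. Different cells have disjoint sets of parameters, so their numbers $M_{j,i}$ are independent. Each is at most $M_*$ with probability at least $\frac12$. Call a layer \emph{good} if at least $K/4$ of its cells have $M_{j,i}\le M_*$. By Lemma~\ref{lem:hoeffding}, a layer $j\ge1$ fails to be good with probability at most $e^{-K/8}$.

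In a good layer with $1\le j\le k-2$, take $D_j$ from Lemma~\ref{lem:majority}. In every other layer $j\ge1$, let $D_j$ be the function $d^*$ of the first cell. Then $N_j\le2M_{j,1}$ whenever $N_j$ is defined. For $1\le j\le k-2$, the Cauchy--Schwarz inequality gives
\[
\Ex N_j^{2\theta}\le0.6^{2\theta}+e^{-K/16}\,(2^\alpha R_0)^{1/2}\le0.65^{2\theta}
\]
once $K$ is large enough in terms of $\Delta$. Fix such a $K$. The $N_j$ are independent, and $\Ex N_0^{2\theta}\le2^\alpha R_0$.

Next we bound $C_j$. By construction, $\|S_j^+\|\le4\cdot8^K\prod_iM_{j,i}$. If $f=f_0+d$ with $f_0$ constant and $d$ centered, then $|f_0|\le\|f\|$ and $\|d\|\le2\|f\|$. So the extended cell map $f\mapsto\widehat f$ has norm at most $3M$. Applying it in one cell at a time shows that $e\mapsto\widehat e$ has norm at most $\prod_i3M_{j,i}$. In layer $0$ its norm is at most $M$, because $\|D_0\|\ge1$. Therefore
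\[
C_j\le\max_{j'\le j+1}\prod_i32M_{j',i},\qquad \Ex C_j^\alpha\le(j+2)\,(32^\alpha R_0)^K.
\]

Let $L_*=\max_j\,(3/2)^jC_j^6N_0\cdots N_{j-1}$. Using the Cauchy--Schwarz inequality again,
\[
\Ex L_*^\theta\le\sum_j(3/2)^{j\theta}\bigl(\Ex C_j^\alpha\bigr)^{1/2}\Bigl(\prod_{j'<j}\Ex N_{j'}^{2\theta}\Bigr)^{1/2}\le O_\Delta(1)\sum_{j\ge0}\sqrt{j+2}\;0.975^{\,j\theta}=:R.
\]
The series converges, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cond} and~\ref{thm:gap}}
Take $K$ from Theorem~\ref{thm:random}. Let $G_n$ be the wide graph and $G'_n$ the narrow graph, each with $k$ as large as possible subject to having at most $n$ observed vertices. Add isolated vertices to reach $n$. Then $k=\Theta(n)$ for $G_n$ and $k=\Theta(\sqrt n)$ for $G'_n$, with constants depending on $\Delta$. The effect is identifiable by Lemma~\ref{lem:id}.

For Theorem~\ref{thm:cond}, let $L=(6/5)^k/18$. Model~\ref{mod:shrink} holds with probability $1-2^{-\Omega(k)}$. For all small $t>0$, Proposition~\ref{prop:main} then gives a model with $\Rel(P,P')\le t\,(4/5)^k$ whose effect differs from the original one by $t$. Every identification map is correct on both $P$ and $P'$, so $P'\ne P$. Since the effect is at most $1$, we have $\Rel(\Phi(P),\Phi(P'))\ge t$. Letting $t\to0$ gives $\kappa(\Phi,P)\ge(5/4)^k$.

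For Theorem~\ref{thm:gap}, let $L=\max\{1,(R/\delta)^{1/\theta}\}$ and $t=\rho/(12L)$. These numbers depend only on $\Delta$, $\sigma$ and $\delta$. With probability at least $1-\delta$, Proposition~\ref{prop:main} gives a model $\cM'$ with the stated effect and with $\gamma:=\Rel(P,P')\le(2/3)^k$. The Kullback--Leibler divergence of $P'$ from $P$ is at most $\sum(P'-P)^2/P\le\gamma^2$. By Pinsker's inequality, the laws of $N$ independent samples are within total variation distance $\gamma\sqrt{N/2}$. An estimator as in the theorem forces this distance to be at least $1/3$. Hence $N\ge2/(9\gamma^2)$. \qed

\appendix

\section{A Bound for the Formula from Prior Work}\label{app:prior}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The formula of \cite{TP,SP,HV} is a sum of products of at most $n$ factors. Each factor is computed from $Q[V]=P$ along a decreasing sequence of vertex sets, using two kinds of steps. The first kind takes a marginal. The second kind passes from a set $A$ to a confounded component $C\subsetneq A$ by
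\[
Q[C]=\prod_{v\in C}\frac{Q[A_{\le v}]}{Q[A_{<v}]}.
\]
Here $A_{\le v}$ and $A_{<v}$ are initial segments of $A$ in a topological order, and the terms on the right are marginals of $Q[A]$.

Measure errors by the largest difference of logarithms. Summation does not increase this error. In a step of the second kind, consecutive vertices of $C$ telescope, which leaves at most $|A\setminus C|+1$ ratios. So the error grows by a factor of at most $2(|A\setminus C|+1)\le4^{|A\setminus C|}$. The sets $A\setminus C$ along one sequence are disjoint. Hence each factor has at most $4^n$ times the initial error, and the whole formula has at most $n4^n$ times the initial error.
\end{proof}

\section{Technical Lemmas}

We use the following two standard facts.

\begin{lemma}[Hoeffding \cite{Hoeffding}]\label{lem:hoeffding}
Let $W$ be a sum of $N$ independent random variables, each with values in an interval of length $r$. For $a>0$, each of $\Pr[W\ge\Ex W+a]$ and $\Pr[W\le\Ex W-a]$ is at most $\exp(-2a^2/(Nr^2))$.
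\end{lemma}

\begin{lemma}[Small values of polynomials, see \cite{CW}]\label{lem:poly}
Let $\Theta$ be a real polynomial of degree $q\ge1$ in $N$ variables. There is a constant $c_\Theta$ such that, for all $a>0$, the set $\{\mathbf{x}\in[0,1]^N:|\Theta(\mathbf{x})|\le a\}$ has Lebesgue measure at most $c_\Theta\,a^{1/q}$.
\end{lemma}

\end{document}
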